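# Deterministic Approximate Nearest Neighbor Search with Optimal Query Time in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(1+\eta)$-approximate nearest neighbor search among $n$ points of $\mathbb R^d$ with polynomial space. The recent data structure of [UF26] is correct for all Euclidean queries at once and answers them in time $d\cdot\operatorname{poly}(\log n,1/\eta)$, after a randomized construction. We reduce the query time to $O(d+\log n)$, with a hidden constant that does not depend on $\eta$. For $\log n\le d\le n$ this is optimal, even among randomized data structures with unlimited space. The space is $(nd)^{O(1/\eta^2)}$, which removes a factor $\log(1/\eta)$ from the exponent in [UF26], and the construction is deterministic. The result holds in every $\ell_p$ with $1\le p\le2$. Once a query has been processed, its distance to any data point can be estimated in constant time.

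## 1 Introduction

A data structure for *$(1+\eta)$-approximate nearest neighbor search* (ANN) stores a set $X$ of $n$ points in $\mathbb R^d$. On a query $q$, it must return a point of $X$ whose distance from $q$ is at most $1+\eta$ times the smallest possible. We ask how fast queries can be when the space may be any polynomial in $n$ and $d$, for fixed $\eta$. The main earlier results for Euclidean distance are the following.

- **[IM98, KOR98]:** Query time linear and quadratic in $d$, respectively, up to factors $\operatorname{poly}(\log n,1/\eta)$. Each individual query is answered correctly with high probability.
- **[AC09]:** Query time $O(d\log d+\eta^{-3}\log^2 n)$ and space $n^{O(1/\eta^2)}$, again with a per-query guarantee. The first term is the cost of a fast Johnson–Lindenstrauss transform. For target dimension $k\le d^{1/2-\Omega(1)}$, such a transform can be applied in time $O(d\log k)$ [AL09].
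- **[UF26]:** Deterministic query time $d\cdot\operatorname{poly}(\log n,1/\eta)$ and space $n^{O(\eta^{-2}\log(1/\eta))}$, for $n\gg d\gg\operatorname{poly}(\log n,1/\eta)$. With probability $0.9$ the construction, which builds on [FI26], is correct for all queries simultaneously.

Deterministic constructions with larger constant approximation factors appear in [Ind00, KPP26]. Guarantees against adaptive queries, with query time polynomial in $n$, are studied in [AHKO26].

All these bounds exceed the time needed to read the query by an unbounded factor. In [UF26], the bound for the final selection step alone exceeds $d\,\eta^{-11}\log^5 n$. Is any such overhead necessary?

### 1.1 Our results

We show that for $d\ge\log n$ it is not.

**Theorem 1.1.** *Let $n\ge2$, $d\ge1$, $\eta\in(0,1/2)$ and $p\in[1,2]$. Given a set $X\subset\mathbb R^d$ of $n$ points, a deterministic algorithm builds, in time and space $(nd)^{O(1/\eta^2)}$, a data structure whose deterministic procedure* Query *returns a point of $X$ with*

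$$\forall q\in\mathbb R^d:\qquad \|q-\mathrm{Query}(q)\|_p\le(1+\eta)\min_{x\in X}\|q-x\|_p$$

*in worst-case time*

$$O(d+\log n).$$

*Afterwards, $\|q-x\|_p$ can be estimated within a factor $1\pm\eta$, for any $x\in X$, in $O(1)$ further time. All hidden constants are absolute.*

The query time is optimal for $\log n\le d\le n$, a range that contains the one treated in [UF26]. To see this, let $X$ contain the $d$ standard basis vectors, and let $q$ be a uniformly random one of them. The only admissible answer is $q$ itself. An algorithm that reads $t$ coordinates, even a randomized one, finds it with probability at most $(t+1)/d$.

We know of no earlier polynomial-space data structure with query time $O(d+\log n)$, even for fixed $\eta$ and with a per-query guarantee. We do not claim that the space is optimal, or that the term $\log n$ is needed when $d<\log n$.

In Hamming space a query can be read in fewer than $d$ steps, and our method nearly keeps pace with reading it.

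**Theorem 1.2.** *Let $X\subseteq\{0,1\}^d$, and suppose that queries $q\in\{0,1\}^d$ are packed $m=\Theta(\eta^{-2}\log(nd))$ bits to a word. Then Theorem 1.1 holds for Hamming distance with query time $O(\lceil d/m\rceil\log^3m)$.*

For fixed $\eta$ and $\log n\le d\le n$, this is $O(d(\log\log n)^3/\log n)$.

**Model.** We use a real RAM with arithmetic, comparisons and square roots. It also has integer words with the usual arithmetic, shift and bitwise operations. The word length is proportional to the length of a memory address, that is, $O(\eta^{-2}\log(nd))$ bits. For fixed $\eta$ this is the usual logarithmic length. A real number may be rounded down only when the result fits in a word. For $p\notin\{1,2\}$ we also allow $t\mapsto t^p$ and $t\mapsto t^{1/p}$, so that distances can be evaluated.

### 1.2 Our techniques

Let $\varepsilon=\Theta(\eta)$ and $m=\Theta(\varepsilon^{-2}\log(nd))$. Our space bound lets us tabulate any function of $O(m)$ bits, as in the Four Russians method [ADKF70]. The query algorithm compresses $q$ to $O(m)$ bits that approximately determine all its distances to $X$, and then looks up the answer. Descriptions of this length are known to exist for inner products with fixed vectors [KOR98, AK17]. Our task is to compute one quickly for every query.

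**Outline of the data structure.** The main subroutine takes a query described by $K$ words, one for each of $K$ orthogonal blocks. It compresses the query to one word in time $O(K\log^3(Km))$. The output has the same form as a block of the input, so the subroutine can be composed with itself.

**Mixing and translating.** Given a unit vector $v=(v_1,\dots,v_K)$, we want to encode $\langle v,u\rangle$ for every normalized difference $u$ of two data points. We fix one linear map $\Pi$ into $\mathbb R^m$. A table converts each block $v_j$ to a vector $f_j$ with $\langle f_j,\Pi u_j\rangle\approx\langle v_j,u_j\rangle$. Merging these $K$ vectors directly would accumulate error, so we first apply a Hadamard transform across the blocks. Its outputs $y_k$ satisfy

$$\sum_j\langle f_j,\Pi u_j\rangle=\frac1K\sum_k\langle y_k,\Pi S_ku\rangle,\qquad \frac1K\sum_k\|y_k\|\le1,$$

where $S_k$ changes the signs of some blocks. The maps $\Pi S_k$ and $\Pi$ embed the data equally well. Hence a second table can translate $y_k$ to a vector $g_k$ with $\langle g_k,\Pi u\rangle\approx\langle y_k,\Pi S_ku\rangle$. The average of the $g_k$ is the desired encoding, and its error is $O(\varepsilon)$ for every $K$.

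This step is the main new ingredient. Hadamard mixing is familiar from [AC09], and decompositions into low-dimensional blocks from [FI26, UF26]. The table entries exist by the convex hull and minimax argument developed for terminal embeddings [MMMR18, NN19], whose fast evaluation was studied in [CN21]. Since $\Pi$ has to preserve only vectors determined by the data, no union bound over queries is needed.

**Finding a center.** We encode the direction of $q-x$ for a data point $x$, so the error is proportional to $\|q-x\|$. A tournament over the blocks supplies an $O(K)$-approximate nearest neighbor $x$. Each encoding then yields a better one, and $O(\log K)$ rounds give a $2$-approximation. Repeated improvement of a coarse neighbor is also used in [BG19, KP26].

**From near-linear to linear time.** We split the coordinates into groups of $m^3$. After a tournament within a group, $O(\log m)$ bits per coordinate suffice. Packing these bits saves a factor of about $m/\log m$, which pays for compressing the group to one word. Only about $d/m^3$ words remain, and this pays for compressing them in turn.

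## 2 Our Data Structure

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are in base $2$, and $\|\cdot\|$ is the Euclidean norm. For a sufficiently large absolute constant $C$, set

$$\varepsilon:=1/\lceil10^5/\eta\rceil,\qquad m:=\lceil C\varepsilon^{-2}\log(nd)\rceil .$$

Thus $2^{O(m)}=(nd)^{O(1/\eta^2)}$. A *name* is a string of $O(m)$ bits. A tuple of a constant number of names is again a name, and we nest such tuples only to constant depth. To *look up* a function of a name is to read it from a table of $2^{O(m)}$ entries filled during preprocessing. Entries that no query reaches may be arbitrary.

### 2.1 Construction for queries given as strings

We first handle queries that are already discrete. Section 2.3 reduces real queries to this case.

**Definition 2.1.** *An* alphabet *consists of a Euclidean space of dimension $2^{O(m)}$, a list of $n$ points in it called* sites *(repetitions allowed), and a list of points called* letters*, indexed by names.*

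*Given $K$ alphabets with spaces $E_j$ and sites $x_{i,j}$, their* product *is the orthogonal sum $E=E_1\oplus\dots\oplus E_K$ with sites $x_i=(x_{i,1},\dots,x_{i,K})$. A* string *is a point $q=(q_1,\dots,q_K)$ in which each $q_j$ is a letter. It is presented by $K$ names.*

*A point $\tilde q$ in a space with sites $\tilde x_i$ is a* $\delta$-proxy *for $q$ if*

$$\forall i\in[n]:\qquad(1-\delta)\|q-x_i\|\le\|\tilde q-\tilde x_i\|\le(1+\delta)\|q-x_i\|.$$

Squared distances add in a product. Therefore, concatenating $\delta$-proxies for the parts of a string gives a $\delta$-proxy for the whole string.

Fix a product of at most $d$ alphabets. After adding zero-dimensional alphabets, their number $K\le2d$ is a power of two. For $z\in E$, let $z_j\in E_j\subseteq E$ be its $j$th component.

Let $H\in\{\pm1\}^{K\times K}$ be the Walsh–Hadamard matrix. It satisfies $H^{\mathsf T}H=KI$, its first row is all ones, and its rows are closed under entrywise products. Define the isometries $S_kz:=\sum_jH_{kj}z_j$ and the sets

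$$U:=\{0\}\cup\Big\{\frac{x_i-x_{i'}}{\|x_i-x_{i'}\|}:x_i\ne x_{i'}\Big\},$$

$$W:=\{S_ku:u\in U,\ k\in[K]\}\cup\Big\{\frac{u_j}{\|u_j\|}:u\in U,\ j\in[K],\ u_j\ne0\Big\}.$$

Then $U\subseteq W$, $W=-W=S_kW$ for every $k$, and $|W|\le2Kn^2\le(nd)^4$.

**The projection.** We use the deterministic Johnson–Lindenstrauss lemma, with constant distortion only.

**Theorem 2.2** ([EIO02]; see also [DGO18])**.** *There are an absolute constant $c$ and a deterministic polynomial-time algorithm that, given $N$ vectors in a Euclidean space and an integer $m\ge c\log(2N)$, finds a linear map $\Pi$ into $\mathbb R^m$ with $\|z\|\le\|\Pi z\|\le2\|z\|$ for each given vector $z$.*

Maurey's sampling argument [Pis81] extends this to the convex hull.

**Lemma 2.3.** *In time $2^{O(m)}$ one can find a linear map $\Pi:E\to\mathbb R^m$ such that $\|\Pi w\|\le2$ for all $w\in W$, and*

$$\forall z\in\operatorname{conv}W:\qquad\|z\|-\varepsilon\le\|\Pi z\|\le2\|z\|+\varepsilon.\tag{1}$$

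*Proof.* Let $t=25/\varepsilon^2$. Apply Theorem 2.2 to all averages of $t$ elements of $W$, with repetitions allowed. There are at most $(nd)^{4t}$ of them, so $m$ is large enough. They include $W$ itself, which gives the first assertion.

Write $z\in\operatorname{conv}W$ as the mean of a distribution on $W$, and let $z'$ be the average of $t$ independent samples. Put $\alpha=\|z-z'\|$ and $\beta=\|\Pi(z-z')\|$. Then $\mathbb E[\alpha^2+\beta^2]\le5/t=\varepsilon^2/5$. By Cauchy–Schwarz, some outcome has $2\alpha+\beta\le\varepsilon$. For this outcome,

$$\|z\|-\alpha-\beta\le\|\Pi z'\|-\beta\le\|\Pi z\|\le\|\Pi z'\|+\beta\le2\|z\|+2\alpha+\beta.\qquad\square$$

**The translation tables.** Table entries are computed by the classical relaxation method for linear inequalities [Agm54].

**Claim 2.4.** *Given vectors $a_1,\dots,a_N$ of norm at most $2$, targets $\tau_1,\dots,\tau_N\in\mathbb R$ and $\alpha,\beta>0$, one can compute a vector $f$ with $\|f\|\le\alpha$ and the following property. If some $f^*$ with $\|f^*\|\le\alpha$ satisfies $|\langle f^*,a_l\rangle-\tau_l|\le\beta$ for all $l$, then $|\langle f,a_l\rangle-\tau_l|\le2\beta$ for all $l$. The time is polynomial in $N$, the dimension and $\alpha/\beta$.*

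*Proof.* Start from $f=0$. While some index $l$ and sign $\sigma$ have $\sigma(\langle f,a_l\rangle-\tau_l)>2\beta$, replace $f$ by the projection of $f-\sigma\beta a_l/4$ onto the ball of radius $\alpha$. Stop after at most $\lceil4\alpha^2/\beta^2\rceil$ updates.

If $f^*$ exists, then $\sigma\langle f-f^*,a_l\rangle>\beta$ at each update. The projection does not increase the distance to $f^*$, so $\|f-f^*\|^2$ drops by more than $\beta^2/2-\beta^2/4=\beta^2/4$. Initially it is at most $\alpha^2$. Hence the loop ends with no violated constraint. $\square$

**Lemma 2.5.** *For any $e\in E$, $y\in\mathbb R^m$ and $k\in[K]$, one can compute in time $2^{O(m)}$ vectors $F(e),G_k(y)\in\mathbb R^m$ such that, for all $w\in W$:*

(a) $\|F(e)\|\le\|e\|$ *and* $|\langle F(e),\Pi w\rangle-\langle e,w\rangle|\le2\varepsilon\|e\|$;

(b) $\|G_k(y)\|\le2\|y\|$ *and* $|\langle G_k(y),\Pi w\rangle-\langle y,\Pi S_kw\rangle|\le6\varepsilon\|y\|$.

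*Proof.* Zero inputs are mapped to zero. Suppose that a linear functional $\lambda$ satisfies $\lambda(z)\le\alpha\|\Pi z\|+\beta$ on $\operatorname{conv}W$. The minimax theorem for bilinear functions on compact convex sets gives

$$\min_{\|f\|\le\alpha}\ \max_{z\in\operatorname{conv}W}\big(\lambda(z)-\langle f,\Pi z\rangle\big)=\max_{z\in\operatorname{conv}W}\big(\lambda(z)-\alpha\|\Pi z\|\big)\le\beta .$$

Since $W=-W$, a minimizer $f^*$ has $|\lambda(w)-\langle f^*,\Pi w\rangle|\le\beta$ on $W$. Claim 2.4 then finds a vector of norm at most $\alpha$ with error at most $2\beta$.

For (a), take $\lambda(z)=\langle e,z\rangle$. By (1) we may use $\alpha=\|e\|$ and $\beta=\varepsilon\|e\|$.

For (b), take $\lambda(z)=\langle y,\Pi S_kz\rangle$. The isometry $S_k$ preserves $\operatorname{conv}W$, so (1) gives

$$\|\Pi S_kz\|\le2\|z\|+\varepsilon\le2\|\Pi z\|+3\varepsilon.$$

We may therefore use $\alpha=2\|y\|$ and $\beta=3\varepsilon\|y\|$. In both cases $\alpha/\beta\le1/\varepsilon$. $\square$

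**Packed vectors and their names.** Set $M:=Km$ and $b:=\lceil\log(K^2m)\rceil+6$, and note that $b=O(m)$. For $y\in\mathbb R^m$, let $\operatorname{trunc}(y)$ be obtained by rounding each coordinate toward zero to a multiple of $1/M$. Then

$$\|\operatorname{trunc}(y)\|\le\|y\|,\qquad\|\operatorname{trunc}(y)-y\|\le\sqrt m/M\le\varepsilon/K.\tag{2}$$

A *grid vector* is a vector $y\in M^{-1}\mathbb Z^m$ with $\|y\|\le6K$. We store $My$ with $b$ bits per coordinate, in at most $b$ *pieces* of at most $\lceil m/b\rceil$ coordinates each. A piece has $O(m)$ bits, so any function of two pieces can be looked up. In particular, sums, differences and squared norms of grid vectors take $O(b)$ time.

A whole grid vector is too long to index a table. We shorten it by the bit-by-bit rounding of discrepancy theory [LSV86], which takes the place of the randomized rounding in [AK17].

**Lemma 2.6.** *After $2^{O(m)}$ preprocessing time, one can map any grid vector $y$, in time $O(b^2)$, to a name that determines a vector $\mathrm{Round}(y)\in\mathbb R^m$ with*

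$$\|\mathrm{Round}(y)\|\le3\|y\|,\qquad|\langle\mathrm{Round}(y)-y,\Pi w\rangle|\le\varepsilon\|y\|\quad\text{for all }w\in W.$$

*Proof.* For each $I\subseteq[m]$, store in packed form a vector $\sigma(I)$ that is $\pm1$ on $I$, is zero elsewhere, and satisfies $|\langle\sigma(I),\Pi w\rangle|\le\varepsilon\sqrt m/2$ for all $w\in W$. By Hoeffding's inequality, random signs violate any one of these constraints with probability at most $2e^{-\varepsilon^2m/32}<1/|W|$. So $\sigma(I)$ exists, and exhaustive search finds it.

Let $a^{(0)}=My$, and let $s\ge0$ be the least integer with $2^s\sqrt m\ge\|a^{(0)}\|$. Then $s\le b$ and

$$(2^s-1)\sqrt m\le2\|a^{(0)}\|.\tag{3}$$

For $l=0,\dots,s-1$, let $I_l$ be the set of positions where $a^{(l)}$ is odd, and put $a^{(l+1)}=(a^{(l)}+\sigma(I_l))/2$. This is an integer vector, and no coordinate grows in absolute value. Define $\mathrm{Round}(y):=2^sa^{(s)}/M$. We have

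$$2^sa^{(s)}-a^{(0)}=\sum_{l<s}2^l\sigma(I_l).$$

The right side has norm at most $(2^s-1)\sqrt m$. Its inner product with any $\Pi w$ is at most $(2^s-1)\varepsilon\sqrt m/2$ in absolute value. Both claimed inequalities now follow from (3).

The same identity gives $\|a^{(s)}\|\le2\sqrt m$, and hence $\|a^{(s)}\|_1\le2m$. Encode each coordinate of $a^{(s)}$ by a sign bit, its absolute value in unary, and a terminating zero. This takes at most $4m$ bits in all. Together with $s$, it is the name.

In each round, the $m$-bit indicator of $I_l$ is assembled with one lookup and one shift per piece, and the update takes one lookup per piece. The unary code is assembled in the same way, by looking up the code of each piece and its length. The total time is $O((s+1)b)=O(b^2)$. $\square$

**A first center.** For a string $q$, write $r(q):=\min_i\|q-x_i\|$.

**Lemma 2.7.** *After $2^{O(m)}$ preprocessing time, a procedure* Tournament *finds, for any string $q$ and in time $O(K)$, an index $i$ with $\|q-x_i\|\le2K\,r(q)$.*

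*Proof.* Form a complete binary tree on $[K]$. A node $J\subseteq[K]$ corresponds to the space $\bigoplus_{j\in J}E_j$ with sites $x_{i,J}$. Let $r_J$ be the distance from $q_J$ to the nearest of these sites.

At a leaf, look up a site nearest to the letter. Suppose the children $J_1,J_2$ of $J$ have returned $i_1,i_2$. At $J$, use the pair $(i_1,i_2)$ to look up a site $x_{i,J}$ nearest to $z=(x_{i_1,J_1},x_{i_2,J_2})$.

If both children achieve approximation factor $\alpha$, then

$$\|q_J-z\|\le\alpha(r_{J_1}^2+r_{J_2}^2)^{1/2}\le\alpha r_J.$$

It follows that $\|z-x_{i,J}\|\le(\alpha+1)r_J$, and so $\|q_J-x_{i,J}\|\le(2\alpha+1)r_J$. The factor is $1$ at the leaves, and hence $2K-1$ at the root. $\square$

**The output alphabet.** Its space is $E\oplus\mathbb R$, and its sites are the points $x_i\in E\subset E\oplus\mathbb R$.

For each vector $g$ with a name of the form used in Lemma 2.6, apply Claim 2.4 to the vectors $u\in U$ with targets $\langle g,\Pi u\rangle/K$, taking $\alpha=1$ and $\beta=32\varepsilon$. Let $z\in E$ be the result. As in terminal embeddings, we use the extra coordinate to complete it to a unit vector

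$$\zeta(g):=\big(z,\sqrt{1-\|z\|^2}\big).$$

The letters are the sites themselves and the points

$$x_i+h\varepsilon\|q_j-x_{i,j}\|\,\zeta(g),\tag{4}$$

where $i\in[n]$, $j\in[K]$, $q_j$ is a letter of the $j$th alphabet, and $h\in[0,\sqrt K/\varepsilon]$ is an integer. The name of the letter (4) is the tuple $(i,j,q_j,h,g)$.

The query procedures are given in Algorithm 1. They handle points of $E\oplus\mathbb R$ only through names.

---

**Algorithm 1** Compressing a string to one letter

1. **procedure** Sketch$(q,i)$ ▷ Write $v=q-x_i$.
2. &emsp;Look up $\ell_j=\|v_j\|$ for each $j$. Set $R=(\sum_j\ell_j^2)^{1/2}$ and $\ell=\max_j\ell_j$.
3. &emsp;**if** $R=0$ **then return** the letter $x_i$.
4. &emsp;For each $j$, set $c_j=\lfloor M\ell_j/R\rfloor$. ▷ Write $e_j=\frac{c_j}{M}\frac{v_j}{\ell_j}$, with $e_j=0$ if $\ell_j=0$.
5. &emsp;For each $j$, look up $f_j=\operatorname{trunc}(F(e_j))$ from $(i,j,q_j,c_j)$.
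6. &emsp;Compute all $y_k=\sum_jH_{kj}f_j$ by the fast Walsh–Hadamard transform.
7. &emsp;For each $k$, compute $\mathrm{Round}(y_k)$ and look up $g_k=\operatorname{trunc}(G_k(\mathrm{Round}(y_k)))$.
8. &emsp;Set $g=\mathrm{Round}(\sum_kg_k)$ and $h=\lfloor R/(\varepsilon\ell)\rfloor$.
9. &emsp;**return** the letter $x_i+h\varepsilon\ell\,\zeta(g)$.
10. **procedure** Compress$(q)$
11. &emsp;$i\leftarrow$ Tournament$(q)$.
12. &emsp;**repeat** $1+\log K$ times: look up a site nearest to Sketch$(q,i)$, and let $i$ be its index.
13. &emsp;**return** Sketch$(q,i)$.

---

### 2.2 Correctness of Algorithm 1

We first show that $\zeta(g)$ imitates the direction of $q-x_i$ along every difference of sites.

**Lemma 2.8.** *In every call of* Sketch *with $R>0$, all vectors added or passed to* Round *are grid vectors, and*

$$\forall u\in U:\qquad|\langle\zeta(g)-v/R,u\rangle|\le96\varepsilon .$$

*Proof.* We bound the norms and then follow the error through the procedure.

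**Norms.** Let $e=\sum_je_j$. Line 4 gives $\|e\|\le1$ and $\|e-v/R\|\le\sqrt K/M\le\varepsilon$. By $H^{\mathsf T}H=KI$, Lemma 2.5(a) and (2),

$$\frac1K\sum_k\|y_k\|^2=\sum_j\|f_j\|^2\le\sum_j\|e_j\|^2\le1 .$$

Lemmas 2.5(b) and 2.6, together with (2), give $\|g_k\|\le6\|y_k\|$. Therefore

$$\frac1K\sum_k\|y_k\|\le1,\qquad\sum_k\|g_k\|\le6K.\tag{5}$$

Each intermediate value on Line 6 is a signed sum of distinct $f_j$, so it has norm at most $\sqrt K$. With (5), this proves the first assertion.

**Encoding the blocks.** Fix $u\in U$. Each nonzero $u_j/\|u_j\|$ lies in $W$, so Lemma 2.5(a) and (2) give

$$|\langle f_j,\Pi u_j\rangle-\langle e_j,u_j\rangle|\le2\varepsilon\|e_j\|\|u_j\|+2\varepsilon/K .$$

Sum over $j$, and use $\sum_j\|e_j\|\|u_j\|\le1$ and $\|e-v/R\|\le\varepsilon$. We obtain

$$\Big|\sum_j\langle f_j,\Pi u_j\rangle-\langle v/R,u\rangle\Big|\le5\varepsilon.\tag{6}$$

**Mixing.** Line 6 introduces no error, because

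$$\frac1K\sum_k\langle y_k,\Pi S_ku\rangle=\sum_{j,j'}\Big(\frac1K\sum_kH_{kj}H_{kj'}\Big)\langle f_j,\Pi u_{j'}\rangle=\sum_j\langle f_j,\Pi u_j\rangle.\tag{7}$$

**Translating.** We compare $\langle g_k,\Pi u\rangle$ with $\langle y_k,\Pi S_ku\rangle$. Since $S_ku\in W$, rounding $y_k$ contributes an error of at most $\varepsilon\|y_k\|$. Applying $G_k$ contributes at most $6\varepsilon\|\mathrm{Round}(y_k)\|\le18\varepsilon\|y_k\|$. Truncation contributes at most $2\varepsilon$. Averaging over $k$ and using (5),

$$\Big|\frac1K\sum_k\langle g_k,\Pi u\rangle-\frac1K\sum_k\langle y_k,\Pi S_ku\rangle\Big|\le21\varepsilon.\tag{8}$$

**Decoding.** By Lemma 2.6 and (5), the rounding on Line 8 changes $\frac1K\sum_k\langle g_k,\Pi u\rangle$ by at most $6\varepsilon$. Combining this with (6)–(8),

$$\forall u\in U:\qquad|\langle g,\Pi u\rangle/K-\langle v/R,u\rangle|\le32\varepsilon .$$

So $v/R$ can serve as $f^*$ in the application of Claim 2.4 that defines $\zeta(g)$. Hence $|\langle\zeta(g),u\rangle-\langle g,\Pi u\rangle/K|\le64\varepsilon$ for all $u\in U$, and the lemma follows. $\square$

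Consequently, a sketch around a poor center reveals a better center, and a sketch around a good center is a proxy.

**Lemma 2.9.** *Let $\tilde q=\mathrm{Sketch}(q,i)$, $R=\|q-x_i\|$ and $r=r(q)$.*

(a) *Every site $x'$ nearest to $\tilde q$ satisfies $\|q-x'\|\le r+R/4$.*

(b) *If $R\le2r$, then $\tilde q$ is a $1200\varepsilon$-proxy for $q$.*

*Proof.* If $R=0$, then $\tilde q=q$ and both statements hold. Otherwise let $q'=x_i+R\zeta(g)$. By the choice of $h$ and by Lemma 2.8,

$$\|\tilde q-q'\|\le\varepsilon\ell\le\varepsilon R,\qquad|\langle q'-q,u\rangle|\le96\varepsilon R\quad\text{for all }u\in U.\tag{9}$$

(a) Let $x^*$ be a site nearest to $q$, and let $R'=\|q-x'\|$. We may assume $R'>0$. By the choice of $x'$ and by (9),

$$\begin{aligned}R'^2-r^2&=\|\tilde q-x'\|^2-\|\tilde q-x^*\|^2+2\langle\tilde q-q,x'-x^*\rangle\\&\le194\varepsilon R\,\|x'-x^*\|\\&\le194\varepsilon R\,(R'+r).\end{aligned}$$

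Dividing by $R'+r$ gives $R'\le r+194\varepsilon R\le r+R/4$.

(b) Let $x$ be a site and $t=\|q-x\|$. Then $0<R\le2t$ and $\|x-x_i\|\le3t$. Both $q$ and $q'$ are at distance $R$ from $x_i$, so

$$\big|\|q'-x\|^2-t^2\big|=2|\langle q'-q,x-x_i\rangle|\le2\cdot96\varepsilon\cdot2t\cdot3t=1152\varepsilon t^2 .$$

Thus $|\|q'-x\|-t|\le1152\varepsilon t$. Replacing $q'$ by $\tilde q$ adds at most $\varepsilon R\le2\varepsilon t$. $\square$

**Corollary 2.10.** *For any product of $K\le d$ alphabets, the output alphabet and all tables can be built deterministically in time $2^{O(m)}$. For every string $q$,* Compress *returns a letter that is a $1200\varepsilon$-proxy for $q$, in time $O(K\log^3(Km))$.*

*Proof.* Padding at most doubles $K$, so assume that $K$ is a power of two. By Lemmas 2.7 and 2.9(a), the index used on Line 13 satisfies

$$\|q-x_i\|\le\tfrac43r(q)+4^{-(1+\log K)}\cdot2K\,r(q)\le2r(q).$$

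Lemma 2.9(b) now gives correctness.

One call of Sketch makes $O(K\log(2K))$ additions and subtractions of grid vectors and $K+1$ calls to Round. It also makes $O(K)$ other lookups and real operations, each costing $O(b)$. Its time is therefore $O(Kb^2)$. There are $2+\log K=O(b)$ calls, and $b=O(\log(Km))$.

The tables have $2^{O(m)}$ entries in total. Each entry is computed in time $2^{O(m)}$, either by Claim 2.4 and Lemmas 2.5–2.7 or by direct evaluation. $\square$

### 2.3 Linear query time

We return to $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ with the $\ell_p$ norm. To discretize a real query we need a rough scale. A single projection provides one. We choose it by the sign-flipping argument behind Bang's lemma [Ban51].

**Lemma 2.11.** *Let $A:=2n^2d$. After deterministic polynomial-time preprocessing, one can find for any $q\in\mathbb R^d$, in time $O(d+\log n)$, an index $a$ with $\|q-x_a\|_p\le A\min_{x\in X}\|q-x\|_p$.*

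*Proof.* Let $u_1,\dots,u_N$, with $N=\binom n2$, be the differences of pairs of points of $X$, scaled to Euclidean norm $1$. Start from arbitrary signs $\sigma_l$, and write $\gamma=\sum_l\sigma_lu_l$. While some $l$ has $\sigma_l\langle\gamma,u_l\rangle<1/2$, flip $\sigma_l$. A flip increases $\|\gamma\|^2$ by $4-4\sigma_l\langle\gamma,u_l\rangle>2$, and always $\|\gamma\|\le N$. So after at most $N^2/2$ flips, $|\langle\gamma,u_l\rangle|\ge1/2$ for all $l$.

Sort the numbers $\langle\gamma,x_i\rangle$. Given $q$, compute $\langle\gamma,q\rangle$, and find by binary search an index $a$ minimizing $|\langle\gamma,q-x_a\rangle|$. For every $x\in X$,

$$\|x_a-x\|\le2|\langle\gamma,x_a-x\rangle|\le4|\langle\gamma,q-x\rangle|\le4N\|q-x\|.$$

Hence $\|q-x_a\|\le2n^2\|q-x\|$. The lemma follows from $\|z\|\le\|z\|_p\le d\|z\|$. $\square$

The next theorem turns finite subsets of $\ell_p$ into alphabets.

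**Theorem 2.12** ([Sch38])**.** *For $p\in[1,2]$ and every finite $Y\subset\mathbb R^k$, there is a map $\phi:Y\to\mathbb R^{|Y|}$ with $\|\phi(y)-\phi(y')\|^2=\|y-y'\|_p^p$ for all $y,y'\in Y$.*

Such a map can be computed in polynomial time. Place one image at the origin, recover the Gram matrix from the distances, and take a Cholesky factorization. This happens only during preprocessing.

Set

$$D:=m^3,\qquad\kappa:=\lceil m/\log m\rceil,\qquad L:=4D^2/\varepsilon .$$

Split $[d]$ into consecutive *groups* of $D$ coordinates, and split each group into consecutive *chunks* of $\kappa$ coordinates. The last group, and the last chunk of each group, may be shorter.

Algorithm 2 is the full query procedure. Lemma 2.13 specifies its alphabets, which do not depend on the query. We let Compress return a one-letter string unchanged, in $O(1)$ time. The procedure returns a number $R_0\ge0$ and a pointer to a stored array $\Delta\in\mathbb R^n$. The estimate of $\|q-x_i\|_p$ is $\max(R_0,\Delta_i)$. The reported neighbor is a point $x_i$ minimizing $\Delta_i$, whose index is stored with the array.

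---

**Algorithm 2** The query procedure

1. **procedure** Query$(q\in\mathbb R^d)$
2. &emsp;Find $a$ by Lemma 2.11, and set $R=\|q-x_a\|_p$.
3. &emsp;Search the sorted distances from $x_a$ for some $\rho=\|x_{a'}-x_a\|_p\in[\varepsilon R,R/\varepsilon]$.
4. &emsp;**if** $R=0$ or there is none **then return** $R_0=R$ and the array $\Delta_i=\|x_i-x_a\|_p$.
5. &emsp;Set $\delta=\varepsilon^2\rho/(Ad)$ and $\hat q_j=x_{a,j}+\delta\lfloor(q_j-x_{a,j})/\delta\rfloor$ for all $j\in[d]$.
6. &emsp;**for** each group $J$ **do**
7. &emsp;&emsp;Set $i=$ Tournament$(\hat q_J)$, with one letter per coordinate, and $\mu=\|\hat q_J-x_{i,J}\|_\infty$.
8. &emsp;&emsp;For $j\in J$, set $\bar q_j=x_{i,j}+\frac\mu L\lfloor L(\hat q_j-x_{i,j})/\mu\rfloor$. ▷ If $\mu=0$, use the integer $0$.
9. &emsp;&emsp;Set $\omega_J=$ Compress$(\bar q_J)$, with one letter per chunk.
10. &emsp;Set $\omega=$ Compress$((\omega_J)_J)$.
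11. &emsp;**return** $R_0=0$ and the array $\Delta_i=(\text{distance from }\omega\text{ to the }i\text{th site of its alphabet})^{2/p}$.

---

**Lemma 2.13.** *One can build, in time $2^{O(m)}$, an alphabet for each coordinate and for each chunk such that the following hold for every query that passes Line 4.*

(a) *Each $\hat q_j$ is a letter of the alphabet of coordinate $j$, whose space is $\mathbb R$ and whose sites are the $x_{i,j}$.*

(b) *Each chunk of $\bar q$ corresponds to a letter of that chunk's alphabet. The string of all these letters is at distance $\|\bar q-x_i\|_p^{p/2}$ from the $i$th site of the product.*

(c) *For every $x\in X$, we have $\|\bar q-q\|_p\le3\varepsilon\|q-x\|_p$.*

*The names of all these letters are computed in $O(d)$ time.*

*Proof.* (a) The integer computed on Line 5 has absolute value at most $R/\delta+1\le Ad/\varepsilon^3+1$. Together with $a$ and $a'$, it forms a name that determines $\hat q_j$. Take as letters the values determined by all such names.

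(b) The integers computed on Line 8 lie in $[-L,L]$. Since $L\le4m^7$, those of one chunk $T$ occupy $O(\kappa\log m)=O(m)$ bits. The number $\mu$ is determined by the index from Line 7, a coordinate $j^*$ attaining the maximum, and the name of $\hat q_{j^*}$. All these data form a name that determines $\bar q_T$, and the name is assembled in $O(|T|)$ time.

Apply Theorem 2.12 to the set consisting of the vectors determined by all such names and the restrictions $x_{1,T},\dots,x_{n,T}$. Their images are the letters and the sites, respectively. Summing squared distances over the chunks proves (b).

(c) Fix $x\in X$. Since $\rho\le R/\varepsilon$, Lemma 2.11 gives

$$\|\hat q-q\|_p\le d\delta\le\varepsilon R/A\le\varepsilon\|q-x\|_p .$$

The tournament on Line 7 has at most $2D$ leaves, so Lemma 2.7 gives $\mu\le4D\|\hat q_J-x_J\|\le4D\|\hat q_J-x_J\|_p$. Therefore

$$\|\bar q_J-\hat q_J\|_p\le D\mu/L\le\varepsilon\|\hat q_J-x_J\|_p .$$

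Summing $p$th powers over the groups yields $\|\bar q-\hat q\|_p\le\varepsilon\|\hat q-x\|_p\le2\varepsilon\|q-x\|_p$. This proves (c).

Finally, Line 5 takes $O(d)$ time, and Lines 7 and 8 take $O(|J|)$ time for each group. $\square$

The last corollary assembles these parts and proves Theorem 1.1.

**Corollary 2.14.** *The tables of Algorithm 2 are built deterministically in time and space $(nd)^{O(1/\eta^2)}$. For every $q\in\mathbb R^d$, the algorithm runs in time $O(d+\log n)$, and*

$$\forall i\in[n]:\qquad\Big(1-\frac\eta{10}\Big)\|q-x_i\|_p\le\max(R_0,\Delta_i)\le\Big(1+\frac\eta{10}\Big)\|q-x_i\|_p.\tag{10}$$

*The reported point is a $(1+\eta)$-approximate nearest neighbor of $q$.*

*Proof.* **Correctness.** Suppose the algorithm returns on Line 4. Then $\min(R,\Delta_i)\le\varepsilon\max(R,\Delta_i)$ for every $i$. By the triangle inequality, $\|q-x_i\|_p$ differs from $\max(R,\Delta_i)$ by at most $\min(R,\Delta_i)$. This gives (10).

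Otherwise, by Corollary 2.10 and the remark after Definition 2.1, the string $(\omega_J)_J$ is a $1200\varepsilon$-proxy for the string of chunks. In turn, $\omega$ is a $1200\varepsilon$-proxy for $(\omega_J)_J$. Lemma 2.13(b),(c) and $2/p\le2$ now give

$$(1-1200\varepsilon)^4(1-3\varepsilon)\|q-x_i\|_p\le\Delta_i\le(1+1200\varepsilon)^4(1+3\varepsilon)\|q-x_i\|_p .$$

Since $\varepsilon\le10^{-5}\eta$, this implies (10).

In both cases the reported point minimizes the estimate. Its approximation factor is therefore at most $(1+\eta/10)/(1-\eta/10)\le1+\eta$.

**Query time.** Lines 2–4 take $O(d+\log n)$ time. Lines 5, 7 and 8 take $O(d)$ time in total, and Line 11 is one lookup.

On Line 9, a group with one chunk costs $O(1)$. A group $J$ with $K\ge2$ chunks has $K\le2|J|/\kappa$ and $K\le m^3$. By Corollary 2.10 it costs

$$O\Big(\frac{|J|}{\kappa}\log^3m\Big)=O\Big(|J|\,\frac{\log^4m}{m}\Big)=O(|J|).$$

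Line 10 costs $O(1)$ if there is one group. If there are $K\ge2$ groups, then $K\le2d/m^3$ and $\log(Km)=O(m)$. The cost is then $O(K\log^3(Km))=O(d)$.

**Preprocessing.** We build $O(d)$ alphabets, tournaments and instances of Algorithm 1, each in time $2^{O(m)}$. Only two instances of Algorithm 1 are ever composed, so all names have $O(m)$ bits with an absolute constant. We also store $n$ sorted lists of distances and $2^{O(m)}$ arrays of length $n$. The total is $2^{O(m)}=(nd)^{O(1/\eta^2)}$. $\square$

*Proof of Theorem 1.2.* Each word of the query already names a letter of the alphabet $\{0,1\}^m\subset\mathbb R^m$, whose sites are the corresponding parts of the data points. (Pad the last word with zeros.) On the cube, squared Euclidean distance equals Hamming distance. Form groups of $m^3$ words, and run Lines 9–11 of Algorithm 2 with $p=1$. Correctness and the preprocessing bound follow as in Corollary 2.14. Line 9 costs $O(\lceil d/m\rceil\log^3m)$ over all groups. If there are $K\ge2$ groups, then $K\le2\lceil d/m\rceil/m^3$, so Line 10 costs $O(Km^3)=O(\lceil d/m\rceil)$. $\square$
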